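# On Centralized and Distributed Optimization in General Norms: The Best Mirror Map Determines the Deterministic Complexity of Ill-Conditioned Problems on Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent (MD) adapts to a norm through a strongly convex distance generating function. For a $d$-dimensional normed space $X$, let $\Omega\in[1,d]$ be the best quadratic growth constant of such a function. If an objective is smooth and strongly convex with condition number $\kappa$ in this norm, restarted accelerated MD reaches relative accuracy $\epsilon$ with $O(\sqrt{\kappa\Omega}\log(1/\epsilon))$ gradients. We prove a matching lower bound for **every norm**, with no logarithmic loss. It holds for all deterministic first-order methods, on $\ell_2$-products of polynomially many copies of $X$, once $\kappa$ exceeds a fixed polynomial in $d$. In this regime, no such method improves on accelerated MD with the best mirror map by more than an absolute constant. We then show that the factor $\sqrt\Omega$ need not be paid in communication. If agents can solve local problems and average vectors exactly, their own costs can serve as mirror maps, and $O(\sqrt\kappa\log(\kappa/\epsilon))$ averaging steps suffice in every norm.

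## I. Introduction

Many problems in control and learning take the form

$$
\min_x\Big\{f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}
$$

where agent $i$ of a network holds $f_i$, and $n=1$ is the centralized case. When the costs are smooth and strongly convex in the Euclidean norm, with condition number $\kappa$, the optimal number of gradient steps is of order $\sqrt\kappa\log(1/\epsilon)$ [2], [3].

Mirror descent [2] is designed for problems whose regularity is measured in another norm. Sun, Fazlyab and Shahrampour [1] certified exponential rates for centralized and distributed MD using quadratic constraints. Those constraints are Euclidean, and they left the analysis with primal-dual norms open. They expected the norm to affect the strongly convex iteration count only through logarithms of the dimension.

For a general norm, Nesterov's accelerated form of MD [4], with restarts, needs $O(\sqrt{\kappa\Omega}\log(1/\epsilon))$ gradients. Here $\kappa$ is measured in the given norm, and $\Omega$ describes the best available mirror map. It is natural to doubt that $\Omega$ is necessary, because a strongly convex objective is itself a candidate mirror map. Indeed, when the strongly convex part of the objective is known explicitly, the dependence is $\sqrt\kappa$ in every norm [5]. For the same reason, adding a known regularizer to a hard convex function cannot prove that $\Omega$ is necessary.

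We obtain two results.

- **Centralized setting (Theorem 1).** For every $d$-dimensional normed space $X$, the deterministic first-order complexity on the $\ell_2$-product $X^r$ is $\Theta(\sqrt{\kappa\Omega}\log(1/\epsilon))$, with absolute constants, provided that $\kappa\ge(2d)^{C_0}$ and $r\ge\kappa^2\log^2(1/\epsilon)$. The norm thus costs a factor of order $\sqrt d$ for $X=\ell_\infty^d$ and $\sqrt{\log d}$ for $X=\ell_1^d$.
- **Distributed setting (Theorem 2).** With exact local minimization and exact averaging, $O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations suffice for every norm and every $\kappa$.

The main new tool is a strongly convex function that reveals one coordinate per query, although at each point its large curvature is confined to a single block of coordinates (Lemma 2).

### A. Related Literature

*1) Lower bounds:* The Euclidean problem is settled in [2], [3], [6]. We use the resisting oracles and chain functions of this literature (see also [7]). For smooth convex functions in $\ell_p$ and Schatten norms, Guzmán and Nemirovski [8] gave lower bounds that are tight up to logarithms. Recent work studies mismatched $\ell_p/\ell_q$ geometries [9], [10], including a constant-accuracy bound for quadratics that are strongly convex in $\ell_p$ [10]. The impossibility results of [11], [12] concern relative smoothness, which defines a different function class. We know of no earlier tight bound for smooth strongly convex problems that applies to each norm separately.

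*2) Optimal mirror maps:* Pisier [13] connected uniform convexity to martingale inequalities. Srebro, Sridharan and Tewari [14] used this connection to show that MD is nearly optimal for online learning. Our Lemma 1 is a quantitative variant of their duality argument. Closest to our question, d'Aspremont, Guzmán and Jaggi [15] ran accelerated MD with the best prox function and studied its optimality for smooth convex problems on $\ell_p$ balls.

*3) Quadratic constraints and distributed optimization:* The centralized analysis of [1] was sharpened in [16], and distributed MD under weaker kernel assumptions is studied in [17]. Euclidean communication lower bounds appear in [18], [19]. Our distributed method combines the local problem of DANE [20] with the acceleration scheme of [21]. It exploits explicitly known strong convexity in the spirit of [5].

## II. Preliminaries

### A. Notations

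Let $X=(\mathbb R^d,\|\cdot\|)$ have dual norm $\|\cdot\|_*$, and let $|\cdot|$ denote the Euclidean norm. The product $X^r$ has norm $\|x\|^2=\sum_{i=1}^r\|x_i\|^2$. By John's theorem, we may choose coordinates so that

$$
\|x\|\le|x|\le\sqrt d\,\|x\|\tag{2}
$$

on $X$, and hence on $X^r$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $f^\star=\min f$, and $\mathbf e_j$ is a coordinate vector.

For a function $F$ with locally Lipschitz gradient, $\dot F$ and $\ddot F$ denote its derivatives along a line with direction $v$. Inequalities involving $\ddot F$ are asserted at almost every point of every line.

**Definition 1 (Strong convexity and smoothness).** A function $f$ is $\mu$-strongly convex if $t\mapsto f(x+tv)-\frac\mu2t^2\|v\|^2$ is convex for all $x,v$. A differentiable convex $f$ is $L$-smooth if $t\mapsto\frac L2t^2\|v\|^2-f(x+tv)$ is convex for all $x,v$. Its condition number is $\kappa=L/\mu$.

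**Definition 2 (Mirror constant).** The number $\Omega=\Omega(X)$ is the infimum of all $\omega$ for which some $1$-strongly convex $\phi:X\to\mathbb R$ satisfies $0\le\phi(x)\le\frac\omega2\|x\|^2$.

Strong convexity gives $\Omega\ge1$, and $\phi=\frac12|\cdot|^2$ gives $\Omega\le d$.

**Definition 3 (Complexity).** Consider deterministic methods that, in each round, obtain the values and gradients of $f$ at $n$ points of their choice. Let $N_n(X^r,\kappa,\epsilon)$ be the least number of rounds in which such a method outputs $\hat x$ with

$$
f(\hat x)-f^\star\le\epsilon\,(f(0)-f^\star)
$$

for every $1$-strongly convex, $\kappa$-smooth $f$ on $X^r$.

The method knows the norm and $\kappa$. Its queries, memory and computation are unrestricted.

### B. Accelerated Mirror Descent

Let $\Phi$ be continuous and $1$-strongly convex, with minimum value zero. For a convex $L$-smooth $f$ with minimizer $x^\star$, the method of [4, Theorem 2] has error at most $4L\Phi(x^\star)/N^2$ after $N$ gradient evaluations.

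Take $\phi$ from Definition 2 with $\omega=2\Omega$, and put $\Phi(x)=\sum_i\phi(x_i)$ on $X^r$. If $f$ is also $\mu$-strongly convex, the error is at most

$$
\frac{4L\Omega\|x^\star\|^2}{N^2}\le\frac{8\kappa\Omega}{N^2}(f(0)-f^\star).
$$

Restarting from the output every $\lceil4\sqrt{\kappa\Omega}\rceil$ steps gives the known bound

$$
N_n(X^r,\kappa,\epsilon)\le\lceil4\sqrt{\kappa\Omega}\rceil\,\lceil\log_2(1/\epsilon)\rceil.\tag{3}
$$

This counts oracle calls only. The best mirror map may be expensive to compute.

## III. Complexity Analysis in the Centralized Setting

### A. The Optimal Rate for Every Norm

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $X$ be any $d$-dimensional normed space, and suppose that*

$$
n\ge1,\qquad 0<\epsilon\le\tfrac12,\qquad\kappa\ge(2d)^{C_0},\qquad r\ge n\kappa^2\log^2(1/\epsilon).
$$

*Then the deterministic complexity satisfies*

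$$
c_0\sqrt{\kappa\,\Omega(X)}\,\log\frac1\epsilon\;\le\;N_n(X^r,\kappa,\epsilon)\;\le\;C_0\sqrt{\kappa\,\Omega(X)}\,\log\frac1\epsilon.
$$

The proof uses two lemmas, both proved in the Appendix. The first says that a space with no good mirror map admits a random walk that takes large steps and yet stays bounded.

Let $\mathbb B$ be the open unit ball of $X$. Given $\eta>0$, define

$$
(\mathcal AF)(x)=\mathbf 1_{\mathbb B}(x)\sup_{\|\xi\|=\eta}\frac{F(x+\xi)+F(x-\xi)}2,\qquad S_j=\mathcal A^j\mathbf 1_{\mathbb B}.
$$

Thus $S_j(x)$ is the largest probability with which a walk from $x$, taking symmetric steps of length $\eta$, stays in $\mathbb B$ for $j$ steps. Its values are multiples of $2^{-j}$ in $[0,1]$, so the suprema defining it are attained.

**Lemma 1.** *There is an absolute constant $C$ such that, if $m\ge Cd^{13}$ is an integer and $\eta^2=2^{-15}\Omega/m$, then $S_m(y_0)\ge\frac12$ for some $y_0\in\mathbb B$.*

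The second lemma does not involve $X$. Let $T=m\ell$. Divide $s=(s_0,\dots,s_T)$ into the blocks $s^{[b]}=(s_{(b-1)\ell},\dots,s_{b\ell})$, $1\le b\le m$, so that consecutive blocks share an endpoint. Define quadratic forms on $\mathbb R^{\ell+1}$ and $\mathbb R^{T+1}$, respectively, by

$$
q(s)=(s_0-s_\ell)^2+\frac1\ell\sum_{l=1}^\ell(s_l-s_\ell)^2,\qquad E(s)=s_0^2+m\sum_{b=1}^mq(s^{[b]}).
$$

The Cauchy–Schwarz inequality gives

$$
|s_0|+\sum_{b=1}^m|s_{b\ell}-s_{(b-1)\ell}|\le\sqrt{2E(s)}.\tag{4}
$$

Let $\hat s_j=1-\lceil j/\ell\rceil/(2m)$. This is a staircase from $\hat s_0=1$ to $\hat s_T=\frac12$.

**Lemma 2.** *If $m$ exceeds an absolute constant and $\ell\ge m^3$, there is a function $h:\mathbb R^{T+1}\to\mathbb R$ with locally Lipschitz gradient such that:*

*(a) $\nabla h(0)=0$, and if $s_j=0$ for all $j\ge k$, then $\partial_jh(s)=0$ for all $j>k$;*

*(b) $\nabla h(\hat s)=2\mathbf e_0-\mathbf e_T$;*

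*(c) $\frac12E(v)\le\ddot h\le CT\max_b|v^{[b]}|^2+Cm^{12}|v|^2$.*

The maximum in (c) is the essential feature. The classical chain $T\sum_j(s_j-s_{j+1})^2$ has curvature of order $T$ in all blocks at once, which would make our hard function insufficiently smooth.

*Proof of Theorem 1.* The upper bound is (3). For the lower bound, take $m=\lceil Cd^{13}\rceil$ large enough for both lemmas, and take $\eta,y_0$ from Lemma 1. The integers $\ell\ge m^{12}$ and $J\ge1$ will be chosen in Step 5.

**Step 1: a chain with $J$ stages.** For $s=(s_0,\dots,s_{JT})$, write $s^{\langle t\rangle}=(s_{tT},\dots,s_{(t+1)T})$. Fix $s_0=1$ and define

$$
H(s_1,\dots,s_{JT})=\sum_{t=0}^{J-1}4^{-t}h(2^ts^{\langle t\rangle})+s_{JT}^2.
$$

By Lemma 2(a), if $s_j=0$ for all $j\ge k$, then $\partial_jH(s)=0$ for all $j>k$.

Define $s^\star$ by $(s^\star)^{\langle t\rangle}=2^{-t}\hat s$. At $s^\star$, stage $t$ contributes the gradient $2^{-t}(2\mathbf e_{tT}-\mathbf e_{(t+1)T})$. These contributions cancel at the junctions, and the term $s_{JT}^2$ cancels the last one. Thus $\nabla H(s^\star)=0$. Since $H-s_{JT}^2$ is convex,

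$$
H(s)-H(s^\star)\ge(s_{JT}-2^{-J})^2.\tag{5}
$$

**Step 2: hidden directions.** Set $M=6nJT$ and $r_0=4mM$, and assume that

$$
r\ge J\ell r_0=24n(JT)^2.\tag{6}
$$

Select $J\ell$ disjoint groups of $r_0$ factors of $X^r$. Label the groups by $(t,l)$, with $0\le t<J$ and $1\le l\le\ell$. Each selected factor carries a *walker* in $X$, which starts at $y_0$ and is initially *active*.

We construct vectors $u_k,g_k$ for $k=1,\dots,JT$. The $k$th pair is chosen after the method submits its $k$th round of queries. The output counts as one more round, and any remaining pairs are chosen with no further queries.

Write $k=tT+(b-1)\ell+l$, and identify $k$ with $(t,b,l)$. At this index, the active walkers of group $(t,l)$ take their $b$th step. For an active walker at $y_i$, choose $\xi_i$ of norm $\eta$ with

$$
S_{m-b+1}(y_i)=\tfrac12(S_i^++S_i^-),\qquad S_i^\pm=S_{m-b}(y_i\pm\xi_i).
$$

Choose also $\xi_i^*$ with $\|\xi_i^*\|_*=1$ and $\langle\xi_i^*,\xi_i\rangle=\eta$. For coefficients $\tau_i\in[-1,1]$ and a scalar $\gamma_k>0$, put

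$$
u_k=\frac{(\tau_i\xi_i)_i}{\sqrt{r_0\ell}},\qquad g_k=\gamma_k(\tau_i\xi_i^*)_i,
$$

with zeros in all other factors. We require that:

- $u_k$ and $g_k$ are orthogonal to all queries of rounds $1,\dots,k$, and to all $u_j,g_j$ with $j<k$;
- $\sum_i\tau_i(S_i^+-S_i^-)=0$.

These are at most $M$ homogeneous linear equations in $\tau$. As in [22], choose a vertex of the polytope that they cut from the cube. At most $M$ of its coordinates differ from $\pm1$. Move each active walker of the group to $y_i+\tau_i\xi_i$, and deactivate it if $|\tau_i|<1$ or if it leaves $\mathbb B$.

The last equation gives

$$
\sum_i\Big(\frac{1+\tau_i}2S_i^++\frac{1-\tau_i}2S_i^-\Big)=\sum_iS_{m-b+1}(y_i).
$$

Discarding the fractional coordinates loses at most $M$ from this sum, and the other deactivated walkers contribute zero. By induction, after step $b$ the sum of $S_{m-b}$ over the active walkers of the group is at least $r_0/2-bM\ge r_0/4$. In particular, $\sum_i\tau_i^2\ge r_0/4$.

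Choose $\gamma_k$ so that $\langle g_k,u_k\rangle=1$. Then

$$
\langle g_j,u_k\rangle=\mathbf 1_{j=k},\qquad\|u_k\|^2\le\frac{\eta^2}\ell,\qquad\|g_k\|_*^2=\frac{r_0\ell}{\eta^2\sum_i\tau_i^2}\le\frac{4\ell}{\eta^2}.\tag{7}
$$

Every walker stays within distance $1+\eta\le2$ of the origin. Therefore the vectors $U_{t,b}=\sum_lu_{(t,b,l)}$ satisfy

$$
\Big\|\sum_{b'=b}^mU_{t,b'}\Big\|\le4.\tag{8}
$$

**Step 3: the objective and the oracle.** Put $s_k(x)=\langle g_k,x\rangle$ and $Px=\sum_ks_k(x)u_k$, and define

$$
f(x)=|x-Px|^2+H(s(x)).
$$

By (7), $x^\star=\sum_{k\ge1}s_k^\star u_k$ minimizes both terms. The gradient is

$$
\nabla f(x)=2(x-Px)+\sum_j\big(\partial_jH(s(x))-2\langle u_j,x-Px\rangle\big)g_j.
$$

If $x$ is queried in round $k$, then $s_j(x)=0$ and $\langle u_j,x-Px\rangle=0$ for all $j\ge k$. By Step 1, $f(x)$ and $\nabla f(x)$ depend only on the pairs with $j\le k$. The oracle can thus answer each round consistently with the final function.

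If the method uses fewer than $JT$ rounds, then $s_{JT}(\hat x)=0$, and (5) gives

$$
f(\hat x)-f^\star\ge4^{-J}.\tag{9}
$$

**Step 4: the condition number.** Consider any coefficients $a=(a_0,\dots,a_{JT})$. Fix a stage $t$, and put $\alpha_b=a_{tT+b\ell}$. The part of $\sum_{k\ge1}a_ku_k$ belonging to this stage is

$$
\sum_b\alpha_bU_{t,b}+\sum_b\sum_l(a_{(t,b,l)}-\alpha_b)u_{(t,b,l)}.
$$

Summation by parts, (4) and (8) bound the norm of the first sum by $4\sqrt{2E(a^{\langle t\rangle})}$. For fixed $b$, the vectors $u_{(t,b,l)}$ have disjoint supports. By (7) and Cauchy–Schwarz, the second sum has norm at most $\eta\sqrt{E(a^{\langle t\rangle})}$. Different stages also have disjoint supports, so

$$
\Big\|\sum_{k\ge1}a_ku_k\Big\|^2\le49\sum_tE(a^{\langle t\rangle}).\tag{10}
$$

In particular, $\|x^\star\|\le C$.

For a direction $v\in X^r$, take $a_0=0$ and $a_k=\langle g_k,v\rangle$. By (2), (10) and Lemma 2(c),

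$$
\|v\|^2\le2|v-Pv|^2+98\sum_tE(a^{\langle t\rangle})\le196\,\ddot f.
$$

For the upper bound, let $v_{(t)}$ be the restriction of $v$ to the groups of stage $t$. Disjointness of supports and (7) give, for every $b$,

$$
\sum_la_{(t,b,l)}^2\le\frac{4\ell}{\eta^2}\|v_{(t)}\|^2.
$$

Including the initial coordinate of each block, we obtain

$$
\sum_t\max_b\big|(a^{\langle t\rangle})^{[b]}\big|^2\le\frac{12\ell}{\eta^2}\|v\|^2,\qquad|a|^2\le\frac{4m\ell}{\eta^2}\|v\|^2.
$$

Moreover, (2) and (10) give $|v-Pv|^2\le Cd(\|v\|^2+m|a|^2)$. Since $d\le m$ and $\ell\ge m^{12}$, Lemma 2(c) yields

$$
\ddot f\le C\,\frac{m\ell^2+m^{13}\ell}{\eta^2}\|v\|^2\le C\,\frac{T^2}\Omega\|v\|^2.
$$

Thus $196f$ is $1$-strongly convex and $(C_*T^2/\Omega)$-smooth, for an absolute constant $C_*$.

**Step 5: parameters.** Take $\ell=\lfloor\sqrt{\kappa\Omega/C_*}/m\rfloor$. If $C_0$ is large enough, then $\ell\ge m^{12}$ and $T\ge\frac12\sqrt{\kappa\Omega/C_*}$. The function $196f$ belongs to the class in Definition 3, and its initial error is at most $\Delta=C\kappa$. Set

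$$
j=\lceil\log_2(16\Delta)\rceil,\qquad J=\lceil j\log_4(1/\epsilon)\rceil.
$$

Then $24n(JT)^2\le Cn\kappa d\log^2\kappa\,\log^2(1/\epsilon)$, so (6) holds for large $C_0$.

Suppose a method reaches relative accuracy $\epsilon$ in $N$ rounds. Run it $2j$ times, each time translating the origin to the previous output. The resulting error is at most $\epsilon^{2j}\Delta\le\epsilon^j/16<4^{-J}$. Applying the construction to this restarted method, (9) forces $2jN\ge JT$. Hence $N\ge\frac T2\log_4(1/\epsilon)$. ∎

### B. Consequences and Scope

Theorem 1 is a converse to the usual analysis of MD. In its parameter range, if *any* deterministic method solves the problem in $A\sqrt\kappa\log(1/\epsilon)$ rounds, then $X$ admits a mirror map with constant $O(A^2)$.

For $2\le p\le\infty$, one has $\Omega(\ell_p^d)=d^{1-2/p}$ [15, Section 4]. Also, $\Omega(\ell_1^d)$ is of order $\log(2d)$. The upper bound comes from the usual squared $\ell_p$ norm with $p$ close to $1$. For the lower bound, start from a uniform probability vector on $2^{\lfloor\log_2d\rfloor}$ coordinates and repeatedly move all mass to a random half of the support. This martingale stays in the closed unit ball and has $\lfloor\log_2d\rfloor$ increments of norm one, each of which raises $\mathbb E\phi$ by at least $\frac12$.

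Under the assumptions of Theorem 1, we therefore obtain the following orders.

| $X$ | Optimal number of rounds on $X^r$ |
|---|---|
| $\ell_1^d$ | $\sqrt{\kappa\log(2d)}\,\log(1/\epsilon)$ |
| $\ell_p^d$, $2\le p<\infty$ | $d^{1/2-1/p}\sqrt\kappa\,\log(1/\epsilon)$ |
| $\ell_\infty^d$ | $\sqrt{\kappa d}\,\log(1/\epsilon)$ |

**Remark 1.** Some conditions on $r$ and $\kappa$ are necessary. In fixed dimension, cutting-plane methods depend only logarithmically on $\kappa$. The function class is also empty for small $\kappa$, for instance when $X=\ell_\infty^d$ and $\kappa<d$, because a Hessian defines a Euclidean norm within a factor $\sqrt\kappa$ of the given norm. Our exponent $C_0$ is large and has not been optimized.

## IV. Convergence Analysis in the Distributed Setting

Consider (1) on any finite-dimensional normed space, with agents connected by a graph $\mathcal G$.

**Assumption 1.** The graph is fixed, undirected and connected. Each $f_i$ is differentiable and $\mu$-strongly convex, and $f$ is $L$-smooth. Agent $i$ can evaluate $\nabla f_i$ and can minimize $f_i(x)-\langle z,x\rangle$ exactly for any $z$.

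### A. Mirror Descent with Local Costs as Mirror Maps

Let $f_i^*$ be the convex conjugate of $f_i$, and put $\kappa=L/\mu$ and $\theta=1/(1+\sqrt\kappa)$. Agent $i$ keeps a dual variable $z_i^{(k)}$, which determines

$$
x_i^{(k)}=\nabla f_i^*(z_i^{(k)}),\qquad\bar x^{(k)}=\frac1n\sum_ix_i^{(k)}.
$$

Start from a common point $w^{(0)}$, with $z_i^{(0)}=\nabla f_i(w^{(0)})-\nabla f(w^{(0)})$, and iterate

$$
\begin{aligned}
y^{(k)}&=(1-\theta)w^{(k)}+\theta\bar x^{(k)},\\
z_i^{(k+1)}&=(1-\theta)z_i^{(k)}+\theta\big(\nabla f_i(y^{(k)})-\nabla f(y^{(k)})\big),\\
w^{(k+1)}&=(1-\theta)w^{(k)}+\theta\bar x^{(k+1)}.
\end{aligned}\tag{11}
$$

Each iteration uses two exact averages. Along a breadth-first spanning tree, each average takes at most $2\operatorname{diam}(\mathcal G)$ communication rounds, with one vector per message. The norm enters (11) only through $\kappa$.

### B. Exponential Convergence

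**Theorem 2.** *Under Assumption 1, for every norm, the iterates of (11) satisfy*

$$
f(w^{(k)})-f^\star\le\kappa\Big(1-\frac1{1+\sqrt\kappa}\Big)^k\big(f(w^{(0)})-f^\star\big).
$$

*Proof.* Consider the Lyapunov function

$$
V^{(k)}=f(w^{(k)})+\frac1n\sum_if_i^*(z_i^{(k)}).
$$

Since $\sum_iz_i^{(k)}=0$, Fenchel's inequality gives $V^{(k)}\ge f(w^{(k)})-f^\star$.

Drop the index $k$ and mark the next iterate by $+$. Let $\mathcal T(x)=f(y)+\langle\nabla f(y),x-y\rangle$. The dual update gives

$$
-f_i^*(z_i^+)=(1-\theta)\big[f_i(x_i^+)-\langle z_i,x_i^+\rangle\big]+\theta\big[f_i(x_i^+)-\langle\nabla f_i(y)-\nabla f(y),x_i^+\rangle\big].
$$

By strong convexity, the first bracket is at least $-f_i^*(z_i)+\frac\mu2\|x_i^+-x_i\|^2$. By convexity, the average of the second brackets is at least $\mathcal T(\bar x^+)$. Jensen's inequality now yields

$$
\frac1n\sum_if_i^*(z_i^+)\le\frac{1-\theta}n\sum_if_i^*(z_i)-\theta\mathcal T(\bar x^+)-\frac{(1-\theta)\mu}2\|\bar x^+-\bar x\|^2.
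$$

Since $w^+-y=\theta(\bar x^+-\bar x)$, smoothness and $\mathcal T\le f$ give

$$
f(w^+)\le(1-\theta)f(w)+\theta\mathcal T(\bar x^+)+\frac{L\theta^2}2\|\bar x^+-\bar x\|^2.
$$

Adding these inequalities and using $L\theta^2=\mu(1-\theta)^2\le\mu(1-\theta)$, we obtain $V^+\le(1-\theta)V$.

Finally, the function $f_i-\langle z_i^{(0)},\cdot\rangle$ has gradient $\nabla f(w^{(0)})$ at $w^{(0)}$. Strong convexity of the $f_i$ and smoothness of $f$ therefore imply

$$
V^{(0)}\le\frac{\|\nabla f(w^{(0)})\|_*^2}{2\mu}\le\kappa\big(f(w^{(0)})-f^\star\big).\qquad∎
$$

### C. Tightness of the Results

The dependence on $\sqrt\kappa$ in Theorem 2 agrees with the Euclidean communication lower bounds for span-type methods [18], [19], which already allow local minimization. In other norms, local minimization gives a provable advantage.

**Corollary 1.** *Assume the conditions of Theorem 1 and $\epsilon\le1/\kappa$. Consider $n$ agents whose costs on $X^r$ are $1$-strongly convex and $\kappa$-smooth. Any deterministic algorithm making one first-order query per agent per iteration needs at least $c_0\sqrt{\kappa\Omega}\log(1/\epsilon)$ iterations in the worst case, even with unrestricted communication. Algorithm (11), which uses exact local minimization and averaging, needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations.*

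*Proof.* When all $f_i$ equal $f$, an iteration of the first kind is a round of $n$ queries to $f$. Apply Theorems 1 and 2. ∎

The lower bound covers the distributed MD algorithm of [1], with any mirror map and step-sizes that are fixed in advance.

## V. Conclusion

For every finite-dimensional norm, we determined up to absolute constants the deterministic first-order complexity of smooth strongly convex minimization on large $\ell_2$-products, for condition numbers above a polynomial threshold. The norm enters through its mirror constant alone, and accelerated MD is optimal. With exact local minimization and averaging, this constant disappears from the communication bound. Our lower bound does not cover randomized methods or condition numbers below the threshold. It also remains open whether one algorithm can attain the gradient count of Theorem 1 and the communication count of Theorem 2 simultaneously.

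## Appendix

### A. Proof of Lemma 1

Suppose that $S_m\le\frac12\mathbf 1_{\mathbb B}$. We will construct a mirror map with constant $\Omega/2$.

The operator $\mathcal A$ is monotone and sublinear, so $S_{j+m}\le S_j/2$. Define $W_0=0$ and $W_{j+1}=\mathbf 1_{\mathbb B}+\mathcal AW_j$. These functions are lower semicontinuous and nondecreasing in $j$, and $W_j\le\sum_{i<j}S_i\le2m$. Their limit $W$ is measurable and satisfies

$$
W(x+\xi)+W(x-\xi)-2W(x)\le-2\qquad(x\in\mathbb B,\ \|\xi\|=\eta).\tag{12}
$$

Let $F$ be the convolution of $\eta^2W$ with a product of $d$ copies of a fixed smooth probability density, each rescaled to have support in $[-1/(2\sqrt d),1/(2\sqrt d)]$. Then $0\le F\le2^{-14}\Omega\le d$. By (2), the kernel is supported in $\{\|x\|\le\frac12\}$, and its third partial derivatives have $L^1$ norm at most $Cd^{3/2}$. A vector with $\|v\|=1$ has $\sum_i|v_i|\le d$, so $|\partial_v^3F|\le Cd^6$. Averaging (12) and applying Taylor's formula gives

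$$
\partial_v^2F(x)\le-2+Cd^6\eta\le-1\qquad(\|x\|<\tfrac12,\ \|v\|=1),
$$

because $\eta^2\le d/m$ and $m$ is a large multiple of $d^{13}$.

Put $A=2^{-12}\Omega$. The function $\phi_0(y)=A-4F(y/2)$ is $1$-strongly convex on $\mathbb B$ and takes values in $[0,A]$. Define

$$
\phi_1(y)=\max\big\{0,\ \phi_0(y)+A(16\|y\|-2),\ A(32\|y\|-10)\big\}.
$$

The last entry is the maximum when $\|y\|\ge9/16$, so $\phi_1$ is convex on all of $X$. It vanishes when $\|y\|\le1/16$, and it equals the middle entry when $1/8\le\|y\|\le1/2$. It is everywhere at most $32A\|y\|$. Consequently,

$$
0\le\phi(x)\triangleq\sum_{j\in\mathbb Z}4^j\phi_1(2^{-j}x)\le32A\|x\|\sum_{2^j<16\|x\|}2^j\le2^{10}A\|x\|^2=\frac\Omega4\|x\|^2.
$$

All summands are convex, and near any $x\ne0$ one of them is $1$-strongly convex. Since $\phi$ is also convex across the origin, it is $1$-strongly convex on every line. This contradicts Definition 2. ∎

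### B. A Preliminary Lemma for the Proof of Lemma 2

Set $\delta=m^{-3}$, so that $\ell\ge1/\delta$. In this subsection, $s=(s_0,\dots,s_\ell)$ is a single block.

**Lemma 3.** *Let*

$$
Q(s)=s_0^2+s_\ell^2+\frac1\ell\sum_{l=1}^\ell s_l^2,\qquad\nu(s)=\sqrt{\delta^2+Q(s)}.
$$

*There are an absolute constant $C_1$ and a function $\psi$ with locally Lipschitz gradient such that:*

*(i) $\ddot\psi\ge2q(v)$, and $\psi(s)\le C\big(\nu^2+\max_l(-s_l)_+^2\big)$.*

*(ii) $\nabla\psi(0)=0$, and if $s_j=0$ for all $j\ge k$, then $\partial_j\psi(s)=0$ for all $j>k$.*

*(iii) $\psi=q+C_1\delta\nu$ in a neighborhood of $[\frac12,1]^{\ell+1}$.*

*(iv) On $[-\delta,1+\delta]^{\ell+1}$, we have $|\dot\psi|\le C|v|$ and $\ddot\psi\le C\ell|v|^2$. The second bound improves to $\ddot\psi\le C|v|^2/\delta$ at points of this cube where either $\min_{l\ge1}s_l>\delta$ or $\max_{l\ge0}s_l\le3\delta$.*

*Proof.* Direct calculation gives $q\le4Q$, $Q(v)\le2|v|^2$, and

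$$
\dot\nu^2+\nu\ddot\nu=Q(v),\qquad\ddot\nu\ge\frac{\delta^2Q(v)}{\nu^3}.\tag{13}
$$

**Step 1: a convex function that detects small coordinates.** For $\pi=(p,p')\in\mathbb R^\ell\times\mathbb R^\ell$, let

$$
\lambda(\pi)=p+2p',\qquad R(\pi)=\frac1\ell\sum_{l=1}^\ell\Big(\sum_{j\ge l}(p_j+p_j')\Big)^2+\delta|p|^2.
$$

The quadratic form $R$ is positive definite, and $R\le2$ on the probability simplex $\Sigma\subset\mathbb R^{2\ell}$. Following the smoothing of maxima in [4], define

$$
\Gamma(s)=\max_{\pi\in\Sigma}\Big\{(7-R(\pi))\,\nu(s)-40\sum_{l=1}^\ell\lambda_l(\pi)s_l\Big\}-200\delta.
$$

This is a maximum of convex functions, and the maximizer is unique. Testing $\pi=(\mathbf e_\ell,0)$ for the lower bound gives

$$
5\nu-40s_\ell\le\Gamma+200\delta\le7\nu+40\max_{l\ge1}\max\{-s_l,-2s_l\}.\tag{14}
$$

By Danskin's theorem, evaluated at the maximizer $\pi$,

$$
\dot\Gamma=(7-R(\pi))\dot\nu-40\sum_l\lambda_l(\pi)v_l,\qquad\text{so}\qquad|\dot\Gamma|\le C|v|.\tag{15}
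$$

The maximizer has two further properties.

- If $s_j=0$ for all $j\ge k$, where $k\ge1$, then $\pi$ has no mass at indices $j>k$. Moving such mass to $p_k'$ would preserve the linear term and strictly decrease $R$.
- If $s_l>\delta\nu/20$ for all $l\ge1$, then $p'=0$. Moving mass from $p_l'$ to $p_l$ would increase the objective at rate $40s_l-2\delta\nu p_l>0$.

We next bound $\ddot\Gamma$. Since $p+p'$ consists of the differences of its tail sums, $|p+p'|^2\le4\ell R(\pi)$. Also $|p|^2\le R(\pi)/\delta$. Hence $|\lambda(\pi)|\le\beta\sqrt{R(\pi)}$ for all $\pi\in\mathbb R^{2\ell}$, with $\beta=5\sqrt\ell$. On the subspace $p'=0$, we may take $\beta=\delta^{-1/2}$.

Consider two points, with maximizers $\pi$ and $\pi+\Delta\pi$. Adding their first-order optimality conditions gives

$$
2\nu R(\Delta\pi)\le40|\lambda(\Delta\pi)|\,|\Delta s|+2|\Delta\nu|\sqrt{2R(\Delta\pi)}.
$$

Thus $\sqrt{R(\Delta\pi)}\le C\beta|\Delta s|/\nu$. In particular, the maximizer and $\nabla\Gamma$ are locally Lipschitz. Differentiating (15) gives

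$$
0\le\ddot\Gamma\le7\ddot\nu+2\sqrt{2R(\dot\pi)}\,|\dot\nu|+40|\lambda(\dot\pi)|\,|v|\le\frac{C\beta^2|v|^2}\nu.\tag{16}
$$

Here $\beta^2=25\ell$ is always allowed, and $\beta^2=1/\delta$ is allowed on the open set $\{\min_{l\ge1}s_l>\delta\nu/20\}$.

**Step 2: definition and convexity.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1/20]$ and one on $[1/10,\infty)$. Define

$$
\Lambda=\Gamma_+^2+(\Gamma+\nu)_+^2+\delta\nu,\qquad\psi=\chi(s_\ell/\nu)\,q+C_1\Lambda.
$$

The function $\Lambda$ is convex. We claim that $\ddot\Lambda\ge cQ(v)$ wherever $s_\ell\le\nu/10$. If $\nu\le200\delta$, this follows from (13) applied to $\delta\nu$. Otherwise (14) gives $\Gamma>0$, and then

$$
\ddot\Lambda\ge2\dot\Gamma^2+2(\dot\Gamma+\dot\nu)^2+2\nu\ddot\nu\ge\dot\nu^2+\nu\ddot\nu=Q(v).
$$

By (13), the first and second derivatives of $s_\ell/\nu$ are bounded in absolute value by $CQ(v)^{1/2}/\nu$ and $CQ(v)/\nu^2$. Since $q\le4Q$, those of $\chi(s_\ell/\nu)q$ are bounded by $C\nu Q(v)^{1/2}$ and $CQ(v)$. A sufficiently large absolute $C_1$ therefore ensures $\ddot\psi\ge2q(v)$ where $s_\ell\le\nu/10$. Elsewhere $\psi=q+C_1\Lambda$ locally, and the same inequality holds. The growth bound in (i) follows from (14).

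**Step 3: the remaining properties.** On $[-\delta,3\delta]^{\ell+1}$ we have $\nu<6\delta$, so (14) gives

$$
\Gamma+\nu\le48\delta+80\delta-200\delta<0.\tag{17}
$$

It follows that $\nabla\psi(0)=0$. Now suppose $s_j=0$ for all $j\ge k$, where $1\le k\le\ell$. The term containing $\chi$ vanishes near $s$. For $j>k$, we have $\partial_j\nu=0$, and also $\partial_j\Gamma=0$ by (15) and the first property of the maximizer. This proves (ii).

On $[\frac12,1]^{\ell+1}$ we have $\nu\le2$. Thus $s_\ell/\nu\ge\frac14$ and $\Gamma+\nu\le16-20<0$, which proves (iii).

On $[-\delta,1+\delta]^{\ell+1}$ we have $\nu\le2$ and, by (14), $\Gamma+\nu\le8\nu$. Equations (13) and (15) then give $|\dot\psi|\le C|v|$ and

$$
\ddot\psi\le C|v|^2+C\nu\,\ddot\Gamma\,\mathbf 1_{\{\Gamma+\nu>0\}}.
$$

Now (16) and (17) imply (iv). ∎

### C. Proof of Lemma 2

We sum copies of $\psi$ over the blocks. For a nearly decreasing sequence, only one copy can have large curvature. Away from such sequences, we replace the sum by a simpler function. Let

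$$
\mathcal C=\{1\ge s_0\ge\dots\ge s_T\ge0\},\qquad D(s)=\min_{s'\in\mathcal C}|s-s'|,\qquad\mathcal N=\{D\le\delta\}.
$$

Every $s\in\mathcal N$ satisfies

$$
-\delta\le s_j\le1+\delta,\qquad s_j\le s_i+2\delta\quad(i\le j).\tag{18}
$$

**Step 1: the inner function.** With $\chi$ as above, define

$$
Z(s)=C_1m\delta\,\chi(s_T)\sum_b\nu(s^{[b]}),\qquad h_{\rm in}(s)=\frac{s_0^2}2+m\sum_b\psi(s^{[b]})-Z(s).
$$

By Lemma 3(iii), $h_{\rm in}=\frac12s_0^2+m\sum_bq(s^{[b]})$ near $\hat s$. Hence

$$
h_{\rm in}(\hat s)=\tfrac34,\qquad\nabla h_{\rm in}(\hat s)=2\mathbf e_0-\mathbf e_T.\tag{19}
$$

Let $s\in\mathcal N$. If $s_T<1/20$, then $Z$ vanishes near $s$. Otherwise (18) gives $1/40\le\nu(s^{[b]})\le2$ for every $b$. By (4), $Q(v^{[b]})\le CE(v)$ for every $b$. Thus (13) implies, for large $m$,

$$
|\ddot Z|\le Cm^2\delta\,E(v)\le\tfrac12E(v).
$$

Together with Lemma 3(i), this gives $\ddot h_{\rm in}\ge\frac12E(v)$ on $\mathcal N$.

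For the upper bound, consider the first block that has a coordinate at most $\delta$ other than its initial one. All earlier blocks satisfy the first alternative in Lemma 3(iv), as do all blocks if no such block exists. By (18), all later blocks satisfy the second alternative. So at most one block requires the bound $C\ell|v^{[b]}|^2$, and on $\mathcal N$,

$$
\ddot h_{\rm in}\le Cm\ell\max_b|v^{[b]}|^2+Cm^4|v|^2,\qquad|\dot h_{\rm in}|\le Cm^2|v|.\tag{20}
$$

**Step 2: the outer function.** Since $Z\ge0$ and $(-s_j)_+\le D(s)$, Lemma 3(i) gives an absolute constant $C_2\ge3$ such that, everywhere,

$$
h_{\rm in}(s)\le C_2\Big(m\sum_bQ(s^{[b]})+m^2D(s)^2+1\Big).
$$

Define

$$
h_{\rm out}(s)=m^9D(s)^2+C_2m\sum_bQ(s^{[b]})-4C_2m^2.
$$

Because $m^9\delta^2=m^3$, for large $m$ we have $h_{\rm out}-h_{\rm in}\ge2$ wherever $D\ge\delta$. Since $\hat s\in\mathcal C$ and $Q(\hat s^{[b]})\le3$, we also have $h_{\rm out}(\hat s)-h_{\rm in}(\hat s)\le-2$.

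The function $D^2$ is convex and has a $2$-Lipschitz gradient in the Euclidean norm. Also $E(v)\le5m\sum_bQ(v^{[b]})$. Hence

$$
E(v)\le\ddot h_{\rm out}\le Cm^9|v|^2\ \text{ everywhere},\qquad|\dot h_{\rm out}|\le Cm^6|v|\ \text{ on }\mathcal N.\tag{21}
$$

**Step 3: combining the two functions.** Fix a smooth convex function $\sigma$ with $\sigma(t)=t_+$ for $|t|\ge1$. Then $0\le\sigma'\le1$ and $0\le\sigma''\le C$. Put

$$
h=h_{\rm in}+\sigma(h_{\rm out}-h_{\rm in}).
$$

Near $\hat s$ we have $h=h_{\rm in}$, so (19) proves (b). Outside $\mathcal N$ we have $h=h_{\rm out}$. On $\mathcal N$,

$$
\ddot h=(1-\sigma')\ddot h_{\rm in}+\sigma'\ddot h_{\rm out}+\sigma''(\dot h_{\rm out}-\dot h_{\rm in})^2.
$$

The lower bound from Step 1, together with (20) and (21), proves (c).

Finally, $\nabla h$ is a convex combination of $\nabla h_{\rm in}$ and $\nabla h_{\rm out}$, so it suffices to check (a) for each of them. Suppose $s_j=0$ for all $j\ge k$, where $k\le T$. Then $Z$ vanishes near $s$, and Lemma 3(ii), applied block by block, gives (a) for $h_{\rm in}$. The projection of $s$ onto $\mathcal C$ also vanishes at all $j\ge k$, since setting those coordinates to zero preserves feasibility and cannot increase the distance. Thus $\partial_j(D^2)(s)=0$ for $j\ge k$. As $Q$ is diagonal, (a) holds for $h_{\rm out}$ as well. ∎
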